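# Functional Truncated Cauchy Combination Test: an Exact Tail Dichotomy and a Criterion for Uniform Validity

Claude

*Autonomous unpublished manuscript*

**Summary.** The Cauchy tail approximation for the truncated Cauchy combination test (TCCT) has been studied for a fixed or polynomially growing number of tests. We extend it to any jointly Gaussian family of tests, finite or infinite, with arbitrary correlations and weights. We prove that the statistic is either almost surely infinite, or has a tail asymptotic to the standard Cauchy tail. This determines the null tail of the functional TCCT, which Chen, Xu and Gao left open. We also give a necessary and sufficient condition, involving only the correlations and weights, for the approximation to be uniform over a class of models. For longitudinal z-scores with a continuous correlation function, it is uniform in the number, location and weighting of the timepoints. Finally, we show that these conclusions fail under pairwise normality alone.

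## 1. Introduction

Many global tests are built from individual tests whose correlations are unknown. Liu and Xie (2020) showed that a weighted average of Cauchy-transformed p-values has an approximately Cauchy tail when the z-scores are pairwise normal. Chen, Xu and Gao (2025) discard the negative terms of this average to obtain TCCT. Their Theorem 1 gives the Cauchy tail at threshold $t\to\infty$ for a fixed number $d$ of tests. Their Theorem 2 states it for $d=t^\alpha$, $\alpha<1/2$. Its proof refers to Liu and Xie, who also assume bounded eigenvalues and correlations bounded away from $\pm1$.

Other work treats more general transformations and joint tail conditions (Fang et al., 2023; Long et al., 2023; Rho, 2024; Liu, Meng and Pillai, 2025). For fixed $d$, Gui, Jiang and Wang (2025) prove uniformity over correlations bounded in absolute value by some $\rho_0<1$. Under the same bound, Yang and Xue (2026) allow $d=O(t^\eta)$ for a range of $\eta$ depending on $\rho_0$. Ota (2026) shows that calibration at a fixed level generally fails as $d\to\infty$ under equicorrelation.

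The tail approximations for z-scores rest on a single term dominating the sum. This mechanism is absent for functional data, where each timepoint has weight zero and neighbouring tests are almost perfectly correlated. Chen, Xu and Gao (2025, Section 5) propose an integral version of TCCT for such data and leave its distribution as an open question. Liu (2012) obtained tail approximations for a different integral, $\int e^{X_s}ds$, of a smooth Gaussian field.

In this paper we show that the integral statistic has a Cauchy tail whenever it is finite. No smoothness, stationarity, bound on correlations or condition on the weights is needed. A single deterministic quantity decides both whether the statistic is finite and whether the approximation is uniform over a given class.

Section 2 states the results and explains the ideas. Section 3 gives applications, and Section 4 discusses their scope. All proofs are in the appendices.

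## 2. Functional TCCT Theory

### 2.1 Main theory

A *model* consists of a probability space $(S,w)$ and a jointly measurable centred Gaussian process $(X_s)_{s\in S}$ with unit variances. Write $\rho(s,u)=E(X_sX_u)$, $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. The p-values are $p_s=2\bar\Phi(|X_s|)$, and the statistic is
$$T=\int_S f(X_s)\,w(ds)\in[0,\infty],\qquad f(x)=\max\big[0,\ \tan\{(2\Phi(|x|)-3/2)\pi\}\big].$$
A finite $S$ gives the original TCCT, and an interval gives its functional version. With $W_0$ standard Cauchy, put
$$R(t)=\frac{P(T>t)}{P(W_0>t)}.$$

We first replace $f$ by a smooth function. Define
$$k_\theta(x)=e^{-\theta^2/2}\cosh(\theta x),\qquad F(x)=\int_0^\infty\theta k_\theta(x)\,d\theta,\qquad V=\int_SF(X_s)\,w(ds).$$
Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

**Lemma 1.** *$T$ is finite exactly when $V$ is finite. For all $t$ above an absolute constant,*
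$$P\{V>\pi t(1+C/\log t)\}\le P(T>t)\le P\{V>\pi t(1-C/\log t)\}.$$

For measurable $\tau:S\to[0,\infty)$, define the *energy*
$$\mathcal E(\tau)=\iint\tau(s)^2\tau(u)^2\cosh\{\tau(s)\tau(u)\rho(s,u)\}\,w(ds)\,w(du),$$
and define the *capacity* of the model as
$$K(t)=\sup\Big\{\int\tau^2\,dw:\ \mathcal E(\tau)\le t\Big\}.$$
Taking $\tau$ constant, and using $\cosh\ge1$, shows that every model satisfies
$$\log t-2\log\log t\le K(t)\le\sqrt t\qquad(t\ge e).\tag{1}$$
Our main result says that the two ends of (1) correspond to the only two possible behaviours of the test.

**Theorem 1.** *In every model, exactly one of the following holds.*

*(a) $T<\infty$ almost surely, $K(t)/\log t\to1$, and*
$$\lim_{t\to\infty}\frac{P(T>t)}{P(W_0>t)}=1.$$

*(b) $T=\infty$ almost surely, and $\limsup_{t\to\infty}K(t)/\sqrt t>0$.*

Thus no finite statistic has a heavier tail or a different tail constant. In practice the correlations are unknown and the design may change with the level, so we next characterize uniform convergence.

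**Theorem 2.** *For any nonempty class $\mathcal M$ of models, the following are equivalent.*

1. *The test is uniformly asymptotically valid: $\limsup_{t\to\infty}\sup_{\mathcal M}R(t)\le1$.*
2. *The test is uniformly asymptotically exact: $\lim_{t\to\infty}\sup_{\mathcal M}|R(t)-1|=0$.*
3. *$\lim_{t\to\infty}\sup_{\mathcal M}K(t)/\log t=1$.*

The class may contain finite models of unbounded dimension, with no relation between $d$ and $t$. We assume joint normality, whereas the theorem for fixed $d$ needs only pairwise normality. The weaker assumption is not sufficient here.

**Proposition 1.** *Suppose only that every pair of statistics is standard bivariate normal.*

*(a) Even for three equally weighted tests, $R(t)$ does not tend to 1 uniformly over such laws.*

*(b) There is such a process, with continuous paths on a compact metric space, for which $T<\infty$ but $R(t)\not\to1$.*

Lemma 1 and the theorems are proved in Appendix A, and Proposition 1 in Appendix B.

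### 2.2 Intuitions behind the results

The function $F$ mixes likelihood ratios for a normal mean, as in the method of mixtures of Robbins and Siegmund (1970). A related integral appears in the latent-factor limit of Ota (2026). This mixture satisfies $F''-xF'=2F$, so $V$ is an eigenfunction of the Ornstein–Uhlenbeck operator whatever the correlations are.

We study its level sets by the isoperimetric method of Talenti (1976) and Chiti (1982); see Betta, Chiacchio and Ferone (2007) for the Gaussian setting. This gives two dimension-free facts. First, the median of $V$ controls its whole tail. Second, the bound $E(V;V\le t)\le\{1+o(1)\}\log t$ forces $P(V>t)\sim1/t$. Most of the weight lies in finitely many clusters of nearly identical tests, for which this bound nearly holds. If $V$ is finite, the remaining tests contribute a small median and hence a small tail.

The energy is the second moment of a mixture in which test $s$ has mean $\pm\tau(s)$. Such energies are familiar from Gaussian multiplicative chaos (Kahane, 1985). Second moments usually give a bound in only one direction. Here the convexity of $\{V\le t\}$ supplies the converse.

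## 3. Applications

### 3.1 Longitudinal and spatial data

**Corollary 1.** *Let $S$ be a compact metric space and $\rho$ continuous. Then $R(t)\to1$ uniformly over all Borel probability measures $w$. If $S=[0,1]^n$ and $1-|\rho(s,u)|\le L|s-u|^\beta$ with $\beta>0$, then*
$$|R(t)-1|=O(\log\log t/\log t),$$
*with constants depending only on $n$, $L$ and $\beta$.*

One approximation therefore covers the continuum and every finite grid, however dense. The first assertion includes processes whose paths are unbounded on every interval, for which the infimum of the p-values is zero.

Truncation matters in this setting. Near $x=0$ the untruncated Cauchy score is asymptotic to $-1/(\sqrt{2\pi}|x|)$. Its integral over time is therefore $-\infty$ for any smooth path that crosses zero.

### 3.2 Countably many tests

For independent tests, $E\min\{w_if(X_i),1\}$ is of order $w_i\{1+\log(1/w_i)\}$. By the three-series theorem, case (a) of Theorem 1 holds exactly when $\sum w_i\log(1/w_i)<\infty$. Both cases therefore occur.

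Now let $X_i=\sqrt\rho Z+\sqrt{1-\rho}\,Z_i$, with $Z,Z_1,Z_2,\dots$ independent standard normal and $0<\rho<1$. By (2) below, $E(V\mid Z)=F(Z)/\rho<\infty$. The Cauchy tail then holds for *every* weight sequence, including those of infinite entropy. With $d$ equal weights, however, $V\to F(Z)/\rho$ as $d\to\infty$, and this limit has tail $\sim1/(\rho t)$. So each of these models has a Cauchy tail, while the class fails the conditions of Theorem 2.

## 4. Discussion

For jointly Gaussian scores, finiteness of TCCT is necessary and sufficient for a Cauchy tail, and the capacity characterizes uniformity. The proofs use $f$ only through Lemma 1. The theorems therefore also hold for the harmonic mean and half-Cauchy scores, normalized as $1/(\pi p)$ and $\frac12\cot(\pi p/2)$.

Our results concern two-sided p-values and levels tending to zero. We make no numerical claim at conventional levels. Uniformity over a class at all large $t$ is a stronger requirement than convergence along one sequence $d=d(t)$. Theorem 2 thus complements the existing results for weakly dependent arrays and does not contain them.

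## Appendix A: Proofs of Lemmas and Theorems

### Preliminaries

We use two classical facts about the standard Gaussian measure $\gamma$ on $\mathbb R^n$.

* **Isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). If a smooth bounded domain has measure $\Phi(z)$, the integral of the Gaussian density over its boundary is at least $\phi(z)$.
* **Log-concavity** (Prékopa, 1973). If $B$ is convex, then $g\mapsto\gamma(B-g)$ is log-concave.

Write $E(Y;B)=E(Y1_B)$ and $J(x)=e^{x^2/2}\int_0^xe^{-y^2/2}dy$. Direct integration gives
$$F(x)=1+xJ(x)=J'(x)=1+\sum_{j\ge1}\frac{x^{2j}}{1\cdot3\cdots(2j-1)}.$$
Hence $F$ is even, $F''>0$, $F(x)\ge e^{x^2/2}$ and $F''-xF'=2F$. Also $F(x)\phi(x)\le\phi(x)+|x|/2$ and $k_\theta(x)\le e^{\theta|x|-\theta^2/2}\le e^{x^2/2}$.

If $(Z,Z')$ is standard bivariate normal with correlation $r$, then $E\{k_\theta(Z')\mid Z\}=k_{|r|\theta}(Z)$. Consequently,
$$E\{F(Z')\mid Z\}=F(Z)/r^2\quad(r\neq0),\qquad E\{F(Z);|Z|\le z\}\le1+z^2/2.\tag{2}$$
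Moreover $E\{k_\theta(Z)k_\eta(Z')\}=\cosh(\theta\eta r)$, so $Y_\tau=\int\tau(s)^2k_{\tau(s)}(X_s)\,w(ds)$ has
$$EY_\tau=\int\tau^2dw,\qquad EY_\tau^2=\mathcal E(\tau).\tag{3}$$
In particular, $\mathcal E(\tau+\tau')\le2\mathcal E(\tau)+2\mathcal E(\tau')$ when $\tau\tau'=0$.

For measurable $D\subset S$ put
$$V_D=\int_DF(X_s)\,w(ds),\qquad a_D(t)=E(V_D;V_D\le t),\qquad a=a_S.$$
Clearly $a\le a_D+a_{S\setminus D}$.

We reduce to finite sums as follows. If $w(D)>0$, sample $s_1,s_2,\dots$ independently from $w(\cdot\mid D)$. By the strong law for nonnegative variables and Fubini's theorem, some deterministic sequence satisfies
$$V_n:=\frac{w(D)}n\sum_{i\le n}F(X_{s_i})\longrightarrow V_D\quad\text{almost surely in }[0,\infty].\tag{4}$$
Distribution functions and truncated means then converge at every finite point that is not an atom of $V_D$.

### Proof of Lemma 1

With $p=2\bar\Phi(|x|)$ we have $\pi f(x)=1/p+O(1)$. By Mills' ratio, both $1/p$ and $F(x)$ equal $\sqrt{\pi/2}\,|x|e^{x^2/2}\{1+O(x^{-2})\}$ as $|x|\to\infty$. Splitting at $x^2=\log t$ gives
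$$|\pi f(x)-F(x)|\le\frac{CF(x)}{1+x^2}\le\frac{CF(x)}{\log t}+C\sqrt t .$$
Integrating over $s$ proves both assertions. ∎

### Two dimension-free tail bounds

Let $\lambda(y)=\log\log y/\log y$ and $M(y)=\inf_{x>0}\{J(x)+y/x\}$. The choice $x^2=2\log y-4\log\log y$ gives
$$M(y)\le\frac{y}{\sqrt{2\log y}}\{1+O(\lambda(y))\}.\tag{5}$$

**Lemma 2.** *Let $V=\sum w_iF(X_i)$ be a finite sum with positive weights of total $m\le1$. On $(m,\infty)$ it has a positive continuous density $h$. With $z(y)=\Phi^{-1}\{P(V\le y)\}$,*
$$\frac{z'(y)}{\phi(z(y))}\ge\frac1{2a(y)},\qquad\text{and, if }m=1,\qquad h(y)\ge\frac{P(V\le y)^2}{2a(y)M(y)^2}.\tag{6}$$

*Proof.* Write $X_i=v_i\cdot g$, with $g$ standard normal and the unit vectors $v_i$ spanning $\mathbb R^n$. As a function of $g$, $V$ is smooth and strictly convex, and tends to infinity. Its only critical point is $0$, where $V=m$. So $\{V=y\}$ is a smooth compact hypersurface for $y>m$.

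Let $\sigma$ be surface measure on it, weighted by the Gaussian density, and let $\mathrm{Per}(y)$ be its total mass. The coarea formula gives $h(y)=\int|\nabla V|^{-1}d\sigma$. For a smooth vector field $U$ and the outer normal $\nu$, the divergence theorem gives
$$\int U\cdot\nu\,d\sigma=E(\operatorname{div}U-g\cdot U;\ V\le y).$$

Take $U=\nabla V$. Since $F''-xF'=2F$, we get $\int|\nabla V|\,d\sigma=2a(y)$. By Cauchy–Schwarz,
$$\mathrm{Per}(y)^2\le2a(y)h(y).$$
Isoperimetry and $h=\phi(z)z'$ now give the first inequality.

For the second, take $U=\sum w_iJ(X_i)v_i$, so that $\operatorname{div}U-g\cdot U=1$. For every $x>0$ we have $|J(X_i)|\le J(x)+F(X_i)/x$. Hence $|U|\le M(y)$ on $\{V=y\}$, and $P(V\le y)\le M(y)\mathrm{Per}(y)$. ∎

**Lemma 3.** *For each $\delta\in(0,1)$ there is $C_\delta\ge1$, depending only on $\delta$, with the following property. If $b>0$ and $P(V_D\le b)>\delta$, then $P(V_D>t)\le C_\delta b/t$ for all $t>0$.*

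*Proof.* First take a finite sum. Let $Q$ be the inverse of $z(\cdot)$ and $A(x)=a(Q(x))$. Then $A'=Q\phi$, and $Q'\le2A/\phi$ by (6). The function $H=(1+x^2)Q-2xA/\phi$ satisfies
$$H'=(1+x^2)(Q'-2A/\phi)\le0,\qquad\Big(\frac A{1+x^2}\Big)'=\frac{\phi H}{(1+x^2)^2}.$$

At $x_0=\Phi^{-1}(\delta)$ we have $A\le Q\le b$. For $x\ge x_0$ we obtain in turn $H\le C_\delta b$, then $A\le C_\delta b(1+x^2)$, and then
$$Q(x)=\frac{H+2xA/\phi}{1+x^2}\le C_\delta b\Big\{1+\frac{\max(x,0)}{\phi(x)}\Big\}\le\frac{C_\delta b}{\bar\Phi(x)},$$
enlarging $C_\delta$ at each step. Taking $x=z(t)$ proves the claim for $t\ge b$. It is trivial for $t<b$.

In general, use (4). Eventually $P(V_n\le2b)>\delta$, and $P(V_D>t)\le\liminf P(V_n>t)$. ∎

In particular, $P(V<\infty)$ is 0 or 1.

**Lemma 4.** *Suppose $V<\infty$ almost surely, $0\le\delta\le1$, and $a(y)\le(1+\delta)\log y$ for all $y\ge\sqrt t$. If $t$ exceeds an absolute constant, then $|R(t)-1|\le C\{\delta+\lambda(t)\}$.*

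*Proof.* Because $V$ is finite, for $y\ge\sqrt t$ we have
$$P(V>y)\le E\frac{V}{\max(V,y)}=\int_y^\infty\frac{a(x)}{x^2}dx\le\frac{2(1+\log y)}y.\tag{7}$$
Let $u\ge t$ and $b\in[\sqrt t,2\sqrt t]$ be non-atoms of $V$. Integrate the second inequality of (6) for $V_n$ and apply Fatou's lemma. Using (5) and (7),
$$P(V>u)\ge\int_u^\infty\frac{P(V\le y)^2}{2a(y)M(y)^2}\,dy\ge\frac{1-C\lambda(t)}{(1+\delta)u}.$$

Thus $z(u)=\Phi^{-1}\{P(V\le u)\}$ is finite. By (7), $z(b)\ge0$ and $z(u)^2\ge2\log u-C\log\log u$. Integrating the first inequality of (6) over $[b,u]$ and passing to the limit gives
$$\frac{u-b}{2a(u)}\le\int_0^{z(u)}\frac{dx}{\phi(x)}=\frac{1+O(z(u)^{-2})}{z(u)^2\,P(V>u)}.$$
Hence $uP(V>u)\le(1+\delta)\{1+C\lambda(t)\}$. Both bounds extend to all $u\ge t$ by right-continuity. Lemma 1 and $P(W_0>t)=\{1+O(t^{-2})\}/(\pi t)$ finish the proof. ∎

### Clusters of tests

Call $D$ *$(N,\varepsilon)$-covered* if there are $s_1,\dots,s_N\in S$ with $\max_j|\rho(s,s_j)|\ge1-\varepsilon$ for every $s\in D$.

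Since $X\in L^2(w\otimes P)$, almost all the $X_s$ lie in a separable subspace of $L^2(P)$. Hence, for each $\varepsilon>0$, there are $(N,\varepsilon)$-covered sets $S_N$ increasing to a set of full weight.

**Lemma 5.** *Let $D$ be $(N,\varepsilon)$-covered with $\varepsilon\le1/8$, and put $r=1-4\varepsilon$. Then $V_D<\infty$ almost surely. For $t\ge1$ and any $\tau$ with $\mathcal E(\tau)\le t$,*
$$a_D(t)\le\frac{\log t+\log N+2}{r^2},\qquad\int_D\tau^2dw\le\frac{\log t+2\log N+4}r.$$

*Proof.* Partition $D$ into cells $D_j$ on which $|\rho(s,s_j)|\ge1-\varepsilon$, and discard null cells. The weights $m_j=w(D_j)$ satisfy $\sum m_j\log(1/m_j)\le\log N+1$. Changing the signs of the $X_s$ affects neither $V_D$ nor $\mathcal E$. By the triangle inequality in $L^2$, we may therefore assume $\rho\ge r$ within each cell.

Write $m_j^{-1}\int_{D_j}X_s\,w(ds)=\sigma Z$, with $Z$ standard normal and $r\le\sigma^2\le1$. Each $X_s$ in the cell has correlation at least $r/\sigma$ with $Z$. By (2) and Jensen's inequality,
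$$E(V_{D_j}\mid Z)\le m_j\sigma^2r^{-2}F(Z),\qquad V_{D_j}\ge m_je^{\sigma^2Z^2/2}.$$
The first inequality proves finiteness. By the second, $V_{D_j}\le t$ implies $Z^2/2\le\sigma^{-2}\log(t/m_j)$. So (2) gives $a_{D_j}(t)\le r^{-2}m_j\{1+\log(t/m_j)\}$. Summing over $j$ proves the bound on $a_D$.

Next let $x=m_j^{-1}\int_{D_j}\tau^2dw$. It is finite, and we may assume it is positive. Under the probability measure proportional to $\tau^2dw$ on $D_j$, the mean of $\tau$ is at least $\sqrt x$, by Hölder's inequality. Jensen's inequality then gives
$$t\ge\mathcal E(\tau)\ge\tfrac12m_j^2x^2e^{rx}.$$
Therefore $x\le1+r^{-1}\log(2t/m_j^2)$. Multiply by $m_j$ and sum. ∎

### Comparison with the capacity

**Lemma 6.** *Let $B=\{V_D\le t\}$ and $e_s=E\{F(X_s);B\}$.*

*(a) For all $s$ and $\theta\ge0$, $\ \theta^2E\{k_\theta(X_s);B\}\le2e_s$.*

*(b) If $P(B)\ge3/4$, there is $\tau$ with $\mathcal E(\tau)\le t^2$ and $e_s\le C\tau(s)^2$ for almost every $s\in D$.*

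*Proof.* For $Y$ in the linear span of the process, let $\Psi(Y)=E(e^{Y-EY^2/2};B)$. When $V_D$ is a finite sum, this is the Gaussian measure of a translate of a symmetric convex set, so $\Psi$ is even and log-concave. These properties hold in general: take the limit (4) at non-atoms $t'>t$, and then let $t'\downarrow t$.

Thus $\psi_s(\theta):=\Psi(\theta X_s)=E\{k_\theta(X_s);B\}$ is continuous, log-concave and nonincreasing on $[0,\infty)$. Since $e_s=\int_0^\infty\theta\psi_s(\theta)\,d\theta$, part (a) follows.

For (b), note that $\int_De_s\,dw\le t$. So $\theta_s=\sup\{\theta:\psi_s(\theta)\ge1/2\}$ is positive and finite for almost every $s\in D$. As $\psi_s(0)\ge3/4$ and $\psi_s(\theta_s)=1/2$, log-concavity gives $\psi_s(\theta)\le(2/3)^{\theta/\theta_s}$ for $\theta\ge\theta_s$. Hence $e_s\le C\theta_s^2$. Set $\tau(s)=\theta_s/4$ at these points, and $\tau=0$ elsewhere.

Let $\theta\in[\tau(s),2\tau(s)]$ and $\eta\in[\tau(u),2\tau(u)]$. Each of $\pm\theta X_s\pm\eta X_u$ is the midpoint of $\pm2\theta X_s$ and $\pm2\eta X_u$, where $\Psi\ge1/2$. Therefore
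$$E\{k_\theta(X_s)k_\eta(X_u);B\}=\frac14\sum_{i,j=\pm1}e^{ij\theta\eta\rho(s,u)}\Psi(i\theta X_s+j\eta X_u)\ge\frac12\cosh\{\tau(s)\tau(u)\rho(s,u)\}.$$
Multiply by $\theta\eta$, and integrate over these ranges and over $s,u\in D$. This yields $t^2\ge E(V_D^2;B)\ge\frac98\mathcal E(\tau)$. ∎

**Lemma 7.** *There is an absolute $c>0$ such that, if $K(y^2)\le cy$ for all $y\ge y_0$, then $P(V\le y_0)\ge3/4$.*

*Proof.* Take $D=S_N$ with $\varepsilon=1/8$ and $w(D)>0$, so that $0<V_D<\infty$. Let $q$ be the least number with $P(V_D\le q)\ge3/4$, and put $b=q/(8C_{1/2})$.

If $P(V_D\le b)>1/2$, Lemma 3 would give $P(V_D>q/2)\le1/4$, contradicting the minimality of $q$. Thus $P(b<V_D\le q)\ge1/4$. By Lemma 6(b),
$$b/4\le a_D(q)\le CK(q^2).$$
For small enough $c$ this forces $q<y_0$. Let $N\to\infty$ and use $V_{S_N}\uparrow V$. ∎

### Proof of Theorem 1

By Lemmas 1 and 3, $T$ and $V$ are either both almost surely infinite or both almost surely finite. In the first case, Lemma 7 gives $\limsup K(t)/\sqrt t\ge c$.

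In the second case, fix $\varepsilon\in(0,1/8]$. By dominated convergence, $V_{S\setminus S_N}\to0$ almost surely. Choose $N$ with $P(V_{S\setminus S_N}\le\varepsilon)>1/2$. For $t\ge1$, Lemma 3 gives
$$a_{S\setminus S_N}(t)\le\int_0^tP(V_{S\setminus S_N}>y)\,dy\le1+C\varepsilon\log t.$$
Adding the bound of Lemma 5 for $S_N$, we obtain
$$\limsup_{t\to\infty}\frac{a(t)}{\log t}\le(1-4\varepsilon)^{-2}+C\varepsilon.$$
Since $\varepsilon$ is arbitrary, Lemma 4 gives $R(t)\to1$. Finally, $K(t)/\log t\to1$ follows from Theorem 2 applied to this single model. The proof below does not use Theorem 1. ∎

### Proof of Theorem 2

Write $\ell=\log t$. All $o(\cdot)$ terms are uniform over $\mathcal M$. Consider the condition
$$V<\infty\text{ almost surely in each model},\qquad a(t)\le\ell+o(\ell).\tag{8}$$
By Lemma 1, statement 1 implies $yP(V>y)\le1+o(1)$. Integrating this gives (8). By Lemma 4, (8) implies statement 2, which implies statement 1. It remains to show that these conditions are equivalent to statement 3.

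Fix $\varepsilon\in(0,1/32]$. Put $e_s=E\{F(X_s);V\le t\}$, so that $a(t)=\int e_s\,dw$. Define
$$U_s=\{u:|\rho(s,u)|\ge1-\varepsilon\},\qquad I=\{s:w(U_s)<t^{-\varepsilon}\}.$$
A maximal disjoint family of sets $U_s$ with $s\notin I$ has at most $t^\varepsilon$ members. Every $U_s$ with $s\notin I$ meets one of them. By the triangle inequality, $S\setminus I$ is $(N,4\varepsilon)$-covered with $N\le t^\varepsilon$. Lemma 5 gives, whenever $\mathcal E(\tau)\le t$,
$$\int_{S\setminus I}e_s\,dw\le\frac{(1+\varepsilon)\ell+2}{(1-16\varepsilon)^2},\qquad\int_{S\setminus I}\tau^2dw\le\frac{(1+2\varepsilon)\ell+4}{1-16\varepsilon}.\tag{9}$$
In each direction we show that $I$ contributes only $o(\ell)$.

**Statement 3 implies (8).** By Lemma 7, $P(V\le t)\ge3/4$ for all large $t$, uniformly over $\mathcal M$. By Lemma 3, $V$ is almost surely finite.

Take $\tau^2=(1+\varepsilon/2)\ell$ on $I$ and $\tau^2=\ell-2\log\ell$ elsewhere. Splitting according to whether $u\in U_s$ gives, for large $t$,
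$$\mathcal E(\tau1_I)\le4\ell^2\{t^{1+\varepsilon/2-\varepsilon}+t^{(1+\varepsilon/2)(1-\varepsilon)}\}\le t.$$
Also $\mathcal E(\tau1_{S\setminus I})\le t$. Thus $K(4t)\ge\ell+\varepsilon w(I)\ell/2-2\log\ell$, which forces $w(I)=o(1)$.

Now take $\tau$ on $I$ to be the function from Lemma 6(b) with $D=S$, and take $\tau^2=2\ell-2\log(2\ell)$ elsewhere. Each piece has energy at most $t^2$, so
$$\int_I\tau^2dw+\{1-w(I)\}\{2\ell-2\log(2\ell)\}\le K(4t^2)=2\ell+o(\ell).$$
Hence $\int_Ie_s\,dw\le C\int_I\tau^2dw=o(\ell)$. Adding (9) and letting $\varepsilon\downarrow0$ proves (8).

**Condition (8) implies statement 3.** We already know that $P(V>y)\le2/y$ for large $y$, uniformly. Let
$$\Theta=\sqrt{2\log y},\qquad F_y(x)=\int_0^\Theta\theta k_\theta(x)\,d\theta .$$
Then $EF_y(X_s)=\log y$ and $F_y(x)\le e^{x^2/2}\log y$. With $Z$ standard normal,
$$E\{F_y(X_s);|X_s|>\Theta-1\}=\int_0^\Theta\theta P(|Z+\theta|>\Theta-1)\,d\theta=O(\Theta).\tag{10}$$
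It follows that $E\{F_y(X_s);V>y\}\le2e^{1/2-\Theta}\log y+O(\Theta)$. Hence, uniformly in $s$,
$$E\{F_y(X_s);V\le y\}=\log y-o(\log y).\tag{11}$$
Taking $y=t$ gives $e_s\ge\ell-o(\ell)$. Subtracting the integral over $S\setminus I$ from (8), we get
$$\int_Ie_s\,dw\le w(I)\ell+o(\ell).\tag{12}$$

Next take $y=t^{1+\varepsilon^2}$ and $V'=\int F_y(X_s)\,w(ds)\le V$. By (8) and (11), $E(V-V';V\le y)=o(\ell)$. On $\{t<V\le y\}$, either $V'>t/2$ or $V'\le V-V'$. The second case contributes $o(\ell)$ to $EV'$. Using (11) again,
$$\int_Ie_s\,dw\ge w(I)\log y-\int_IE\{F_y(X_s);V'>t/2\}\,dw-o(\ell).\tag{13}$$

For $|x|\le\Theta$ and $b\ge0$ we have $k_b(x)\le ye^{-(\Theta-b)^2/2}$. This is at most $y$, and it is at most $y^{1-\varepsilon^2}$ if $b\le(1-\varepsilon)\Theta$. So for $s\in I$ and $|x|\le\Theta$,
$$E(V'\mid X_s=x)=\int_S\int_0^\Theta\theta k_{|\rho(s,u)|\theta}(x)\,d\theta\,w(du)\le(yt^{-\varepsilon}+y^{1-\varepsilon^2})\log y=o(t).$$
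By the conditional Markov inequality and (10), the last integral in (13) is $o(\ell)$. Comparing (12) with (13) gives $\varepsilon^2w(I)=o(1)$. Then (12) gives $\int_Ie_s\,dw=o(\ell)$.

Finally, let $\mathcal E(\tau)\le t$ and $Y=Y_{\tau1_I}$. By (3), Lemma 6(a) and Cauchy–Schwarz,
$$\int_I\tau^2dw=E(Y;V\le t)+E(Y;V>t)\le2\int_Ie_s\,dw+\sqrt{tP(V>t)}=o(\ell).$$
Add (9), take the supremum over $\tau$, and let $\varepsilon\downarrow0$. Together with (1), this proves statement 3. ∎

### Proof of Corollary 1

By uniform continuity of $\rho$, for every $\varepsilon>0$ the set $S$ is $(N,\varepsilon)$-covered with $N$ independent of $w$. Lemma 5 then gives (8) uniformly in $w$, and Lemma 4 proves the first assertion.

Under the Hölder condition, take $\varepsilon=1/\log t$ and $N=O\{(\log t)^{n/\beta}\}$. By Lemma 5, the hypothesis of Lemma 4 holds with $\delta=O(\lambda(t))$. ∎

## Appendix B: Pairwise Normality Is Not Sufficient

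We use the classical device of perturbing a trivariate density without changing its bivariate margins.

### A splitting construction

Let $X_1,\dots,X_d$ be pairwise standard bivariate normal, with correlations in $(-1,1)$. For large $x$, put $t=f(x)/d$ and
$$X_{ij}=(1-x^{-2})^{1/2}X_i+\xi_{ij}/x,\qquad j=1,2,3.$$
Given $(X_1,\dots,X_d)$, the triples $\xi_i$ are independent, with the following laws. Outside $E_i=\{x\le X_i\le x+1/x\}$, the triple $\xi_i$ is standard normal.

On $E_i$, write $y_{ij}=x(X_{ij}-x)=\mu_i+\xi_{ij}$, where $\mu_i$ depends on $X_i$ and $|\mu_i|\le1$. Give $y_i$ one of the two conditional densities
$$\prod_{j=1}^3\phi(y_j-\mu_i)\ \pm\ \phi(3)^3\prod_{j=1}^3\chi(y_j),\qquad\chi=1_{[0.1,\,0.2]}-1_{[-2,\,-1.9]},$$
using the same sign for all $i$. Both are nonnegative. Since $\int\chi=0$, any two of the $\xi_{ij}$ are independent standard normals, independent of $(X_1,\dots,X_d)$. Thus the $3d$ variables $X_{ij}$ are pairwise standard bivariate normal with correlations in $(-1,1)$, and they have a joint density.

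Let $T^\pm$ be their equally weighted statistics, and let $x\to\infty$. The two constructions agree outside $\bigcup E_i$. Given $E_i$, bivariate normality shows for $k\ne i$ that $P(E_k\mid E_i)\to0$ and $f(X_{kj})/f(x)\to0$ in probability. Also $f(x+y/x)/f(x)\to e^y$ locally uniformly. The conditional laws of $y_i$ are tight with bounded densities, so
$$P(T^\pm>t\mid E_i)=P^\pm\Big(\sum_je^{y_{ij}}>3\ \Big|\ E_i\Big)+o(1).$$

Because $2e^{0.2}+e^{-1.9}<3$, the event on the right meets the support of the perturbation exactly in $[0.1,0.2]^3$. Therefore
$$P(T^+>t)-P(T^->t)=dP(E_1)\{2\cdot10^{-3}\phi(3)^3+o(1)\}.$$
Now $P(E_1)\sim(1-e^{-1})\bar\Phi(x)$ and $P(W_0>t)\sim2d\bar\Phi(x)$. The difference of the two tail ratios thus tends to
$$\kappa=10^{-3}(1-e^{-1})\phi(3)^3>0,$$
which does not depend on $d$. For every large $x$, one of the signs gives $|R(t)-1|>\kappa/3$.

### Proof of Proposition 1

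Taking $d=1$ proves (a).

For (b), start from one variable and repeat the construction. Stage $n$ is a continuous process $X^{(n)}$ on $S=\{1,2,3\}^{\mathbb N}$ that depends on the first $n$ coordinates. Let $w$ be the uniform product measure. The statistic $T_n$ has a tail ratio differing from 1 by more than $\kappa/3$ at some threshold $t_n$.

Since $T_n$ has no atom at $t_n$, there is $\delta_n\in(0,1)$ with the following property. Any variable $T$ with $P(|T-T_n|>\delta_n)\le\delta_n$ has a tail ratio at $t_n$ differing from 1 by more than $\kappa/4$.

As the next parameter $x$ tends to infinity,
$$\sup_s|X_s^{(n+1)}-X_s^{(n)}|+|T_{n+1}-T_n|\to0$$
in probability, for either sign. Choose $x$ so large that $t_{n+1}>n$ and that this quantity exceeds $\varepsilon_n=2^{-n}\min_{k\le n}\delta_k$ with probability at most $\varepsilon_n$.

By the Borel–Cantelli lemma, $X^{(n)}$ almost surely converges uniformly to a continuous process. Its pairs are limits of standard bivariate normal pairs, so they are standard bivariate normal. Its statistic $T=\lim T_n$ is finite and satisfies $P(|T-T_n|>\delta_n)\le\delta_n$ for every $n\ge1$. Hence $|R(t_n)-1|>\kappa/4$ along $t_n\to\infty$. ∎
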